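# Understanding Finite Group VSAs Through a Single Eigenvector Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite group vector symbolic architectures (VSAs) compute with long vectors whose entries lie in a finite group. Yu, Zhang, Zhang and De Sa (2022) classified their similarity functions in terms of irreducible characters. We give a short, self-contained proof of this theorem from one classical identity: a character is an eigenvector of convolution by any class function. Four choices of the class function yield the construction, its converse, and the product property. The proof needs no spectral decomposition, unitary representations, orthogonality relations, or Fourier inversion. It also shows that the theorem's last clause, which gives the product property to every single-character VSA, is false as printed. That clause holds exactly when some automorphism sends the character to its complex conjugate. It holds for every character once inversion is allowed alongside automorphisms.

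## 1 Introduction

In hyperdimensional computing (HDC), data are stored as long binary vectors, combined coordinate by coordinate, and compared by an inner product [Kanerva, 2009]. Binary entries restrict which similarities can occur. To relax this restriction, Yu et al. [2022] let the entries range over any finite group and called the result a *finite group VSA*.

Their main theorem (Theorem 6.1 there) makes three claims: **(a)** every normalized non-negative combination of real parts of non-trivial irreducible characters defines a VSA; **(b)** there are no other finite group VSAs; and **(c)** a VSA built from one character has the *product property*, so that binding multiplies similarities on average.

Existing arguments for the classification either diagonalize the similarity matrix and build a representation on each eigenspace, or first develop Fourier analysis on the group. In this work, we avoid both steps. The characters are already eigenvectors of the similarity matrix, and the indicator of the identity is already a non-negative combination of characters. Multiplying that indicator by the matrix proves (b). The same eigenvector identity proves (a) and (c).

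Claim (c) needs a correction, because it fails on a group of order 20. We prove it in every case where it is true.

This paper contributes the following:

- We prove (a) and (b) in full, for every finite group, from one lemma whose short proof is included.
- We derive (c) from the same lemma under an explicit condition on the character, and without any condition when the randomization includes inversion.
- We show that the condition is necessary and give a counterexample to the printed claim.

## 2 Related Work

**Group VSAs.** The definitions and the theorem are due to Yu et al. [2022]. We keep two of their ideas: working with the similarity matrix of the whole group, and averaging a representation over automorphisms to obtain a scalar. Our proof does not pass through their auxiliary representation theorem or any of their lemmas.

**Positive definite kernels.** Claims (a) and (b) are a finite form of Bochner's theorem for bi-invariant kernels. The compact version appears in Yaglom [1961]; see also Azangulov et al. [2024, Theorem 1]. DeCorte et al. [2013] give a short Fourier proof of Bochner's theorem for finite groups, based on Parseval's identity and Schur orthogonality. We use neither tool.

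**Character theory.** Our Lemma 4.1 is a textbook form of Schur's lemma [Serre, 1977, §2.5, Proposition 6]. It is familiar as an eigenvalue formula for random walks [Diaconis and Shahshahani, 1981], and its special case (6) below is the classical convolution identity for a character. Testing an operator on the identity element of the regular representation is also the last step in Serre's proof that characters span the class functions. What we add is the direct route from these ingredients to the whole VSA theorem.

**Automorphisms that conjugate characters.** Such automorphisms have been studied in mathematical physics [Sharp et al., 1975; Chen et al., 2014]. Chen et al. list our group of order 20 among those with no class-inverting automorphism. We connect this obstruction to the product property, and know of no earlier correction of claim (c).

## 3 Background on Group VSAs

Throughout, $G$ is a finite group with identity $1$, and we write $xy$ for the binding $x\otimes y$. The two definitions below restate those of Yu et al. [2022].

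**Definition 1.** A *finite group VSA* on $G$ is given by a similarity $\mathcal S:G\times G\to\mathbb R$ such that, for all $g,x,y\in G$:

- **(V1)** $\mathcal S(x,x)=1$.
- **(V2)** $\mathcal S(gx,gy)=\mathcal S(xg,yg)=\mathcal S(x,y)$.
- **(V3)** $\mathcal S(x,y)=\langle\psi(x),\psi(y)\rangle$ for a fixed map $\psi$ into a finite-dimensional real inner product space. In particular, $\mathcal S$ is symmetric and positive semidefinite.
- **(V4)** $\sum_{h\in G}\mathcal S(h,x)=0$.

Bundling sends $x_1,\dots,x_m$ to a maximizer of $g\mapsto\sum_i\mathcal S(g,x_i)$. A maximizer exists because $G$ is finite, so bundling places no further condition on $\mathcal S$.

**Definition 2.** Let $A$ be the group of automorphisms of $G$ that preserve $\mathcal S$. The VSA has the *product property* if, for $a$ uniform in $A$ and all $x_1,x_2,y_1,y_2\in G$,

$$
\mathbb E\,\mathcal S\big(x_1a(x_2),\,y_1a(y_2)\big)
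=\mathbb E\,\mathcal S\big(a(x_1)x_2,\,a(y_1)y_2\big)
=\mathcal S(x_1,y_1)\,\mathcal S(x_2,y_2). \tag{1}
$$

**Inversion.** The map $\iota(x)=x^{-1}$ also preserves $\mathcal S$: multiplying by $y$ on the left and $x$ on the right gives $\mathcal S(x^{-1},y^{-1})=\mathcal S(y,x)$. Since $\iota$ commutes with automorphisms, $A^{\pm}=A\cup\iota A$ is a group of similarity-preserving permutations of $G$. By (V2), both $A$ and $A^\pm$ contain every conjugation $x\mapsto txt^{-1}$.

**Characters.** A *representation* is a homomorphism $\rho:G\to\mathrm{GL}_d(\mathbb C)$ with $d\ge1$. Its *character* is $\chi(g)=\operatorname{tr}\rho(g)$, so $\chi(1)=d$ and $\chi(gh)=\chi(hg)$. Both are called *irreducible* if $0$ and $\mathbb C^d$ are the only invariant subspaces. The *trivial* representation has $d=1$ and $\rho\equiv1$. A *class function* is a function $p:G\to\mathbb C$ with $p(tgt^{-1})=p(g)$ for all $t,g$.

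## 4 Characterizing Group VSAs via Eigenvectors

The whole argument rests on the following identity. Complete proofs of all results are in Appendix A.

**Lemma 4.1.** *Let $\rho$ be irreducible with character $\chi$, let $p$ be a class function, and put $\lambda=\sum_h p(h)\chi(h)/\chi(1)$. Then $\sum_h p(h)\rho(h)=\lambda I$, and*

$$
\sum_{h\in G}p(h)\,\chi(hg)=\lambda\,\chi(g)\qquad\text{for all } g\in G. \tag{2}
$$

**Theorem 4.2.** *Let $X$ be the set of non-trivial irreducible characters of $G$.*

**(a)** *For every $\alpha:X\to\mathbb R_{\ge0}$ that is not identically zero, the similarity*

$$
\mathcal S(x,y)=\frac{\sum_{\chi\in X}\alpha(\chi)\operatorname{Re}\chi(x^{-1}y)}{\sum_{\chi\in X}\alpha(\chi)\,\chi(1)} \tag{3}
$$

*defines a finite group VSA.*

**(b)** *Every finite group VSA on $G$ has the form (3).*

**(c)** *Suppose $\alpha$ is supported on one character $\chi$. Then (1) always holds for $a$ uniform in $A^\pm$. It holds for $a$ uniform in $A$, which is the product property, whenever*

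$$
\chi\circ\sigma=\overline\chi\quad\text{for some automorphism }\sigma\text{ of }G. \tag{4}
$$

Each step of the proof is a choice of $p$ in Lemma 4.1.

| Choice of $p$ | Conclusion |
|---|---|
| $\overline\chi$ | the similarity (3) is an inner product |
| the constant $1$ | the similarity (3) has mean zero |
| $\mathcal S(1,\cdot)$ | every VSA has the form (3) |
| the distribution of $a(y)a(x)^{-1}$ or $a(x)^{-1}a(y)$ | similarities multiply on average |

## 5 The Limits of the Product Property

Yu et al. [2022] assert the product property without condition (4). A small example shows that some condition is needed.

**Statement 5.1.** *There is a single-character VSA on a group of order 20 that does not have the product property.*

The gap lies in the last step of their proof. An automorphism in $A$ sends $\chi$ to $\chi$ or to $\overline\chi$, and they conclude that the average is $\operatorname{Re}\chi$. This requires $\overline\chi$ to actually occur. The next statement shows that Theorem 4.2(c) covers every case in which their claim is true.

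**Statement 5.2.** *If the VSA built from a single character $\chi\in X$ has the product property, then (4) holds.*

The correction does not affect the VSAs used in their paper. Condition (4) holds for real characters, with $\sigma$ the identity, and for Abelian groups, with $\sigma=\iota$. It also holds in the proof of their Statement 6.1, which uses the character $\prod_i\chi_i(g_i)$ of $G^k$ formed from all irreducible characters $\chi_1,\dots,\chi_k$ of $G$. Complex conjugation permutes the $\chi_i$, so a permutation of the coordinates serves as $\sigma$.

## 6 Discussion

The table lists what each route to the classification relies on.

| Proof | Ingredients |
|---|---|
| Yu et al. [2022] | spectral decomposition; projections as polynomials in the similarity matrix; a representation and a trace computation on each eigenspace; splitting of characters |
| Via DeCorte et al. [2013] | Schur's lemma; unitary representations; Schur orthogonality; Fourier inversion and Parseval's identity; self-duality of the semidefinite cone |
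| Expansion in characters | the theorem that irreducible characters form an orthonormal basis of the class functions; a positivity argument for the coefficients |
| This paper | Lemma 4.1; splitting of one character |

The third route is the shortest earlier one we know, but it is short only once the basis theorem is granted. The standard proof of that theorem [Serre, 1977, §2.5] already uses Lemma 4.1 and the regular representation, and it needs complete reducibility and the orthogonality relations as well. Our proof uses only the first two of these four ingredients, and obtains the product property from them too. The deepest fact it assumes is that a complex matrix has an eigenvalue.

## 7 Conclusion

The construction of finite group VSAs, their classification, and their product property all follow from one eigenvector identity. For a single character, the product property holds exactly when an automorphism conjugates that character. When no such automorphism exists, adding a random inversion restores the product rule.

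## A Proofs of the Lemma, Theorem and Statements

**Lemma 4.1.** *For irreducible $\rho$ and a class function $p$, we have $\sum_h p(h)\rho(h)=\lambda I$, and (2) holds.*

*Proof.* Let $T=\sum_h p(h)\rho(h)$. Since $p$ is a class function, $\rho(t)T\rho(t)^{-1}=T$ for all $t$. A nonzero eigenspace of $T$ is therefore invariant, so it is the whole space and $T$ is scalar. Taking the trace identifies the scalar as $\lambda$. Taking the trace of $T\rho(g)=\lambda\rho(g)$ gives (2). ∎

**Theorem 4.2(a).** *Formula (3) defines a finite group VSA.*

*Proof.* (V1) is the normalization, and (V2) follows from $\chi(g^{-1}x^{-1}yg)=\chi(x^{-1}y)$. Conditions (V3) and (V4) are preserved by non-negative combinations; for (V3), scale and concatenate the embeddings. So it suffices to check them for $\operatorname{Re}\chi(x^{-1}y)$ with $\chi\in X$.

Take $p=1$. The matrix $\sum_h\rho(h)=\lambda I$ is unchanged when multiplied by any $\rho(g)$. Some $\rho(g)$ differs from $I$, so $\lambda=0$. Hence

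$$
\sum_h\chi(h^{-1}x)=\sum_h\chi(h)=0, \tag{5}
$$

which gives (V4).

Next take $p=\overline\chi$ and $g=x^{-1}y$ in (2), and replace $h$ by $hx$:

$$
\sum_h\overline{\chi(hx)}\,\chi(hy)=\lambda\,\chi(x^{-1}y),
\qquad \lambda=\frac1{\chi(1)}\sum_h|\chi(h)|^2>0. \tag{6}
$$

Taking real parts gives (V3), with $\psi(x)=\lambda^{-1/2}(\chi(hx))_{h\in G}\in\mathbb C^G\cong\mathbb R^{2|G|}$. ∎

**Theorem 4.2(b).** *Every finite group VSA has the form (3).*

*Proof.* Every character is a sum of irreducible ones, by induction on the dimension: a reducible representation is block triangular in a suitable basis, and its trace is the sum of the traces of the diagonal blocks. Apply this to the permutation matrices of left multiplication on $G$, whose trace is $|G|$ at the identity and $0$ elsewhere. With $\delta$ the indicator of the identity, we get a finite sum over irreducible characters

$$
|G|\,\delta=\sum_\chi m_\chi\,\chi,\qquad m_\chi\ge0. \tag{7}
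$$

Let $\mathbf M=(\mathcal S(x,y))_{x,y\in G}$ and $p(h)=\mathcal S(1,h)$. By (V2), $p$ is a class function and $\mathcal S(g,hg)=p(h)$. So for each irreducible $\chi$, identity (2) reads

$$
(\mathbf M\chi)(g)=\sum_h\mathcal S(g,hg)\,\chi(hg)=\lambda_\chi\,\chi(g).
$$

Each eigenvalue $\lambda_\chi$ is non-negative by (V3), and the trivial character has eigenvalue $0$ by (V4). Since $\mathbf M\delta=p$, multiplying (7) by $\mathbf M$ gives

$$
|G|\,p=\sum_{\chi\in X}m_\chi\lambda_\chi\,\chi .
$$

Set $\alpha(\chi)=m_\chi\lambda_\chi$. Evaluating at $1$ gives $\sum_{\chi\in X}\alpha(\chi)\chi(1)=|G|$ by (V1). Evaluating at $x^{-1}y$ and taking real parts then gives (3), because $p(x^{-1}y)=\mathcal S(x,y)$. ∎

**Theorem 4.2(c).** *For a single character $\chi$, identity (1) holds over $A^\pm$, and it holds over $A$ under condition (4).*

*Proof.* Put $K(x,y)=\chi(x^{-1}y)/\chi(1)$, so that $\mathcal S=\operatorname{Re}K$. Let $B$ be $A$ or $A^\pm$, let $a$ be uniform in $B$, and put

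$$
c(x,y)=\mathbb E\,K\big(a(x),a(y)\big).
$$

Then $\operatorname{Re}c=\mathcal S$, because $a$ preserves $\mathcal S$.

Composing $a$ with a conjugation $x\mapsto txt^{-1}$ leaves it uniform. Hence the distributions of $w=a(y_2)a(x_2)^{-1}$ and $w'=a(x_1)^{-1}a(y_1)$ are class functions. Using them as $p$ in (2) gives

$$
\begin{aligned}
\mathbb E\,K\big(x_1a(x_2),y_1a(y_2)\big)&=\frac{\mathbb E\,\chi(w\,x_1^{-1}y_1)}{\chi(1)}=c(x_2,y_2)\,K(x_1,y_1),\\
\mathbb E\,K\big(a(x_1)x_2,a(y_1)y_2\big)&=\frac{\mathbb E\,\chi(w'\,y_2x_2^{-1})}{\chi(1)}=c(x_1,y_1)\,K(x_2,y_2).
\end{aligned} \tag{8}
$$

If $c$ is real, then $c=\mathcal S$ and the real part of (8) is (1).

To see that $c$ is real, it suffices to find $\sigma\in B$ with $K(\sigma x,\sigma y)=\overline{K(x,y)}$ for all $x,y$, since replacing $a$ by $\sigma\circ a$ then gives $c=\overline c$. For $B=A$, the automorphism in (4) does this, and it lies in $A$ because it preserves $\operatorname{Re}K$. For $B=A^\pm$, inversion does this: $K(x^{-1},y^{-1})=K(y,x)=\overline{K(x,y)}$, where the last equality follows from (6). ∎

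This completes the proof of the theorem. The remaining two proofs show only that condition (4) cannot be dropped or weakened.

**Statement 5.1.** *A single-character VSA on a group of order 20 can fail the product property.*

*Proof.* Let $G$ consist of the maps $t\mapsto mt+b$ of $\mathbb F_5$ with slope $m\ne0$, under composition. Define $\chi(g)=i^k$ when $g$ has slope $2^k$. This is a non-trivial one-dimensional character.

Every automorphism $a$ of $G$ preserves slopes. Indeed, the elements of order 5 are exactly the non-identity translations $\tau$, and $g$ has slope $m$ exactly when $g\tau g^{-1}=\tau^m$ for all such $\tau$. This description is invariant under $a$.

Take $x_1=x_2=1$ and $y_1=y_2=g$, where $g$ has slope 2. For every automorphism $a$,

$$
\mathcal S\big(1,g\,a(g)\big)=\operatorname{Re}(i^2)=-1,
\qquad\text{whereas}\qquad
\mathcal S(1,g)^2=(\operatorname{Re}i)^2=0 .
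$$

So (1) fails. ∎

**Statement 5.2.** *For a single character $\chi$, the product property implies (4).*

*Proof.* If $\chi$ is real, take $\sigma$ to be the identity. Otherwise choose $x_1,y_1$ with $\operatorname{Im}K(x_1,y_1)\ne0$. Identity (8) was derived without (4). With $B=A$, $x_2=1$ and $y_2=g$, its real part is

$$
\mathbb E\,\mathcal S\big(x_1,y_1a(g)\big)=\mathcal S(x_1,y_1)\,\mathcal S(1,g)-\operatorname{Im}K(x_1,y_1)\,\operatorname{Im}c(1,g).
$$

The product property therefore forces $c(1,g)$ to be real for every $g$. That is,

$$
\sum_{a\in A}\chi\circ a=\sum_{a\in A}\overline\chi\circ a .
$$

Every term is an irreducible character, and $\overline\chi$ occurs on the right. Distinct irreducible characters of a finite group are orthonormal, hence linearly independent [Serre, 1977, §2.3, Theorem 3]. So $\overline\chi$ also occurs on the left, which is (4). ∎
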